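# Parameterized Formal Graph Systems and a Trade-off among Queries, Rules, and Treewidth in Their MAT Learning

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A formal graph system (FGS) defines a graph language by definite clauses over graph patterns. Shoudai et al. introduced the class $\mathcal{VH}\text{-}\mathcal{FGSL}_{k,\Delta}(m,s,t,r,w,d)$ of languages of treewidth at most $k$ and degree at most $\Delta$ defined by variable-hereditary FGSs with bounded syntactic parameters. They left its learnability from membership and equivalence queries for future work. We determine the number of queries needed, up to a constant factor in the exponent, when $m,s,t,r,w,d,\Delta$ are sufficiently large constants. Let $n$ bound the sizes of the target and the counterexamples, and let hypotheses be hereditary FGSs with at most $M\ge m$ rules and constant remaining parameters. For $1\le k\le n$, the logarithm of the optimal number of queries is

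$$\Theta\bigl(\min\{n,\ n\log(k+1)/M\}+\log n\bigr).$$

Thus, with constantly many rules in each hypothesis, $2^{\Theta(n)}$ queries are needed even for languages of unlabeled trees. Polynomially many queries suffice if and only if $M=\Omega(n\log(k+1)/\log n)$. In contrast, the VC dimension is $\Theta(n)$ for every $k$. The lower bounds use no complexity assumption. The upper bounds count queries, not computation time.

***key words:*** *formal graph system, query learning, minimally adequate teacher, lower bound, treewidth*

## 1. Introduction

A family of graphs with a common global structure can often be described by a few recursive rules. Formal graph systems, due to Uchida et al. [16], express such rules as definite clauses whose arguments are graph patterns. This paper asks how many questions a learner must put to a teacher in order to identify an unknown system.

We use Angluin's minimally adequate teacher (MAT) model [1], which provides membership and equivalence queries. Hara and Shoudai [6] gave a polynomial-time MAT learner for context-deterministic regular FGSs. More recently, Shoudai et al. [15] learned bounded fixed-interface clause systems with the finite context property from positive data and membership queries.

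The string counterparts of FGSs are elementary formal systems (EFSs). Miyano et al. [11] proved that hereditary EFSs with constant parameters are polynomial-time PAC learnable. Sakamoto et al. [13] studied query learning of hereditary EFSs with an unbounded number of clauses. They obtained algorithms that use stronger queries, a query lower bound, and cryptographic hardness in the MAT model.

Shoudai et al. [14] carried the approach of [11] over to graphs. They defined $\mathcal{VH}\text{-}\mathcal{FGSL}_{k,\Delta}(m,s,t,r,w,d)$ and bounded its VC dimension by $O(n^w\log n+n^{rw})$. They stated that it is polynomial-time PAC learnable when every parameter except the treewidth $k$ is constant (see Remark 1 on the running time), and they proposed its MAT learnability as the next problem.

We show that, for sufficiently large constant parameters, the class cannot be learned with polynomially many queries if the hypotheses must come from the class itself. We also find how far the hypotheses must be enlarged (Theorem 2 and Corollary 1). Although the target has constantly many rules, a learner making polynomially many queries needs hypotheses with $\Omega(n/\log n)$ rules for bounded treewidth, and $\Omega(n)$ rules for unbounded treewidth. These numbers of rules also suffice. Treewidth therefore affects query learning, whereas it does not affect the order of the VC dimension (Theorem 1).

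Several of our tools are known. A teacher who answers according to a set that no hypothesis represents underlies the theory of certificates and consistency dimension [3], [5], [7], [8], which follows Angluin's approximate fingerprints [2]. Our main upper bound uses the halving algorithm [10], with majorities of random concepts as in Bshouty et al. [4]. It also uses majority layers of the kind employed by Pippenger [12] and Hoory et al. [9].

The work specific to FGSs lies mainly in the lower bound. We hide a point of an algebraic curve in one rule of the target, and show that some curve cannot be represented with few rules. Directly counting hypotheses does not give the right bound for large treewidth, because a single rule can then hold far more than $n$ bits. We overcome this by separating the rules that embed in many graphs from those that embed in few.

## 2. Preliminaries

### 2.1 Term Graph Pattern and Formal Graph System

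We recall the definitions of [14]. Graphs are finite, non-empty and simple, and are identified up to isomorphism. Vertices have labels from a fixed finite alphabet $\Sigma$. Edges are unlabeled, which is the main case of [14]. Logarithms have base 2.

**Definition 1:** A *term graph* is a graph together with a set of *hyperedges*. A hyperedge has an ordered list of distinct vertices, its *ports*, and is labeled by a *variable* whose *rank* is the number of ports. The degree of a vertex counts both edges and hyperedges. A *star term graph* consists of one hyperedge and its ports.

A ground substitution $\theta$ assigns to each variable of rank $j$ a graph with a list of $j$ distinct vertices. To form $g\theta$, we replace every hyperedge of $g$ by a fresh copy of the assigned graph and identify the listed vertices with the ports. The ports keep the labels they have in $g$ [14, Definition 9].

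**Definition 2:** A *rule* is a clause $A\leftarrow B_1,\dots,B_j$ whose atoms have term graphs as arguments. It is a *fact* if $j=0$. An *FGS* $\Gamma$ is a finite set of rules. A *proof tree* is a finite tree of ground atoms in which each node and its children form a ground instance of a rule. For a unary predicate symbol $p$, the language $GL(\Gamma,p)$ *generated* by $p$ is the set of graphs $G$ such that $p(G)$ has a proof tree.

**Definition 3:** A rule is *hereditary* if each argument in its body is, apart from the labels of ports, a connected term subgraph of an argument of its head. It is *variable-hereditary* if, in addition, each argument in its body is a star term graph. An FGS has either property if all its rules do.

**Definition 4:** An FGS has *bounds* $(m,s,t,r,w,d)$ if it has at most $m$ rules, each rule has at most $s$ variable occurrences in its head and at most $t$ atoms in its body, arities are at most $r$, ranks are at most $w$, and degrees in its term graphs are at most $d$.

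The class $\mathcal{VH}\text{-}\mathcal{FGSL}_{k,\Delta}(m,s,t,r,w,d)$ consists of those languages of variable-hereditary FGSs with these bounds whose members all have treewidth at most $k$ and degree at most $\Delta$. We abbreviate it to $\mathcal C_k$, and put $\mathcal C_*=\bigcup_k\mathcal C_k$.

Throughout the paper, $m,s,t,r,w,d,\Delta$ are constants satisfying one of the following conditions:

- **(a)** $|\Sigma|\ge3$, $s\ge1$, $t\ge2$, $r\ge1$, $w\ge2$, $d\ge2$, $\Delta\ge3$.
- **(b)** $|\Sigma|\ge1$, $s\ge3$, $t\ge2$, $r\ge3$, $w\ge2$, $d\ge4$, $\Delta\ge4$.

We also assume $m\ge m_0$, where $m_0$ is an absolute constant fixed in Section 3.2. Constants hidden in asymptotic notation may depend on these parameters and on $\Sigma$, but never on $k$, $n$ or $M$. We assume that $n$ is sufficiently large, and write

$$\kappa=\min\{k,n\},\qquad N=n\log(\kappa+1),$$

with $\kappa=n$ when $k=*$.

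### 2.2 Query Learning

The *size* of an FGS is the largest number of vertices in one of its term graphs. Under constant bounds, it is polynomially related to the description length. Let $\mathcal C_k(n)$ be the set of languages in $\mathcal C_k$ for which the FGS in Definition 4 can be chosen of size at most $n$.

An *$M$-hypothesis* is a pair $(\Gamma,p)$ where $\Gamma$ is a hereditary FGS with bounds $(M,s,t,r,w,d)$. Its size is unrestricted, as are the treewidth and degree of its language. After renaming, all $M$-hypotheses have the same start symbol $p$ and use a fixed set of $O(M)$ predicate symbols. We identify rules that differ only by isomorphisms of their term graphs and a consistent renaming of variables.

A *membership query* asks whether a graph belongs to the target language. An *equivalence query* presents a hypothesis. The teacher answers "yes" if its language is the target, and otherwise returns a *counterexample* from the symmetric difference.

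**Definition 5:** For $M\ge m$, let $Q_k(n,M)$ be the least $Q$ for which some deterministic strategy, using membership queries and equivalence queries with $M$-hypotheses, has the following property. For every target in $\mathcal C_k(n)$ and every teacher, within $Q$ queries the strategy receives either "yes" or a counterexample with more than $n$ vertices. Strategies are not subject to any computational restriction.

In the MAT model, the cost at each stage must be polynomial in the size of the target and of the largest counterexample so far. A polynomial-time MAT learner using $M$-hypotheses would therefore give $Q_k(n,M)=n^{O(1)}$.

### 2.3 Counting Rules and Graphs

**Definition 6:** A rule *embeds* in a graph $G$ if every argument of its head, with hyperedges removed and labels ignored, is isomorphic to a subgraph of $G$.

**Lemma 1:**

(i) Let $\Gamma$ be hereditary and $G\in GL(\Gamma,p)$. Then $G$ is already generated by the rules of $\Gamma$ that embed in $G$.

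(ii) There is a constant $\beta$ with the following property. If $M\le n^2$ and $G$ has at most $n$ vertices and degree at most $\Delta$, then at most $2^{\beta n}$ of the rules that can occur in $M$-hypotheses embed in $G$.

**Proof.** (i) Ignore labels. In a ground instance of a hereditary rule, each body argument is a subgraph of a head argument. Hence every argument in a proof tree of $p(G)$ is a subgraph of $G$. The vertices and edges of a term graph $g$ form a subgraph of $g\theta$, so every rule used in the tree embeds in $G$.

(ii) Without its hyperedges, a head argument is a labeled subgraph of $G$, for which there are at most $2^{n+\Delta n}|\Sigma|^n$ choices. The at most $s$ hyperedges, their variables, and the predicate symbols can be chosen in $n^{O(1)}$ ways. Each of the at most $tr$ body arguments is a relabeled term subgraph of a head argument, for which there are $2^{O(n)}$ choices. □

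Let $\mathcal X$ be the set of graphs with at most $n$ vertices, degree at most $\Delta$, and treewidth at most $\kappa$.

**Lemma 2:** $\log|\mathcal X|=O(N)$ and $\log|\mathcal C_k(n)|=O(n^2)$.

**Proof.** The second bound follows by writing down a constant number of term graphs of size at most $n$.

For the first, consider graphs with $j\le n$ vertices. If $j\le\kappa$, adjacency lists give at most $(|\Sigma|(\kappa+1)^\Delta)^j$ graphs.

If $j>\kappa$, the graph is a spanning subgraph of a $\kappa$-tree. Each step in the construction of a $\kappa$-tree creates a new $(\kappa+1)$-clique from an earlier one by exchanging one vertex for the new vertex. The $\kappa$-tree is thus described by a rooted tree with at most $j$ nodes labeled by $1,\dots,\kappa+1$. There are at most $(4(\kappa+1))^j$ such descriptions. Each vertex has at most $\kappa$ earlier neighbors, of which the subgraph retains at most $\Delta$. The retained edges and the vertex labels contribute a further factor of at most $(|\Sigma|(\kappa+1)^\Delta)^j$. Summing over $j$ proves the bound. □

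## 3. Query Complexity of Variable-Hereditary Formal Graph System

### 3.1 Variable-Hereditary FGS with a Hidden Key

We construct FGSs that read a string $y$ from a graph and test it against a key $K$ stored in a single fact. Larger treewidth allows a longer string $y$.

**Lemma 3:** Let $U(K,y)$ be a relation on binary strings with $|y|\le|K|^2$ that is decidable in work space $O(|K|)$, given read-only access to $K$ and $y$. There are constants $m_U$ and $c_U$, depending only on $U$, for which the following holds.

Let $L\ge64$ be a power of two, and let $h$ be either 1 or a power of two with $32\le h\le L/2$. Put

$$\ell=\begin{cases}L&(h=1),\\ (L/4)\log(h/2)&(h>1).\end{cases}$$

Then there are a set $\mathcal D$ of graphs and a surjection $y:\mathcal D\to\{0,1\}^\ell$ satisfying the following 3 conditions:

1. The graphs in $\mathcal D$ have at most $c_UL$ vertices and degree at most $\Delta$.
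2. If $h=1$, they are trees and $y$ is a bijection. Otherwise their treewidth is at most $h+1$.
3. For every $K\in\{0,1\}^L$, the set $\mathcal D_K=\{G\in\mathcal D\mid U(K,y(G))\}$ is the language of a variable-hereditary FGS of size at most $c_UL$ with bounds $(m_U,s,t,r,w,d)$.

**Proof.** We first treat condition (a), using labels $\#,0,1$. We then remove the labels to treat condition (b).

*Graphs and rules.* For a non-empty binary string $u$, let $P(u)$ be the path labeled $\#,u_1,u_2,\dots$ in this order. Let $E$ be a multiset of pairs of distinct positions of $u$. The graph $P(u,E)$ is obtained by adding, for each pair in $E$, a vertex labeled $\#$ adjacent to the two positions. We call this vertex a *link*. The first vertex of the path is the only $\#$-vertex of degree 1, so the graph determines $u$ and $E$.

Let $x[a]$ and $z[b,b']$ denote star term graphs of ranks 1 and 2 with the indicated port labels. Let $x^\#[b]$ and $z^\#[b,b']$ be obtained from them by adding a $\#$-vertex adjacent to every port. Besides facts $p(P(u))\leftarrow$, we use rules of the following forms, where $b,b'\in\{0,1\}$:

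$$\begin{array}{ll}
\text{(R1)}& p(x[\#])\leftarrow p_1(x[\#]),\ p_2(x[\#]),\\
\text{(R2)}& p(x[b])\leftarrow p_1(x[1-b]),\\
\text{(R3)}& p(x^\#[b])\leftarrow p_1(x[\#]),\\
\text{(R4)}& p(z^\#[b,b'])\leftarrow p_1(z[b,b']),\\
\text{(R5)}& p(z^\#[1,1])\leftarrow p_1(z[0,0]).
\end{array}$$

These rules are variable-hereditary with $(s,t,r,w,d)=(1,2,1,2,2)$. Read from body to head, they act as follows.

- (R1) takes an intersection, or a copy when $p_1=p_2$.
- (R2) changes one bit.
- (R3) turns $P(u)$ into $P(bu)$, since $P(u)$ has only one $\#$-vertex.
- (R4) adds a link.
- (R5) links two positions holding 0 and sets both to 1.

We use (R3) only when $p_1$ generates graphs without links. By induction, every generated graph then has the form $P(u,E)$.

*Regular tests.* Let $R$ be a regular set of non-empty strings, accepted by a deterministic automaton with transition function $\delta$. For each state $\nu$ and bit $b$, take the rule

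$$p_\nu(x^\#[b])\leftarrow p_{\delta(\nu,b)}(x[\#]).$$

Add the fact $p_\nu(P(b))\leftarrow$ if $\delta(\nu,b)$ is accepting. By induction, $p_\nu$ generates exactly the paths of the non-empty strings accepted from $\nu$. Hence some predicate generates $\{P(u)\mid u\in R\}$.

Copy this predicate to a new one and close it under (R4). We obtain a predicate $[R]$ generating all $P(u,E)$ with $u\in R$. For a singleton $R=\{u\}$, we start from one fact for $P(u)$ instead of an automaton. Thus $[\{u\}]$ needs a constant number of rules, however long $u$ is.

Given regular sets $R_0,\dots,R_j$ and a predicate $p'$, we can alternate (R1) and (R2) to define a predicate that we call a *chain*. It generates $P(u_0,E)$ exactly when $u_0\in R_0$ and there are $u_1\in R_1,\dots,u_j\in R_j$ such that consecutive strings differ in one position and $p'$ generates $P(u_j,E)$.

*The set $\mathcal D$.* Let $\tau$ be a sufficiently large constant. We regard a string of length $\tau L$ as a tape with $L$ cells and $\tau$ binary tracks. Each cell occupies $\tau$ consecutive positions.

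For $h=1$, let $\mathcal D$ consist of the paths $P(u)$ with $L$ cells in which all tracks other than track 3 contain only 1s. Let $y$ be the content of track 3.

For $h>1$, divide the cells into consecutive groups of $2h$ cells. Let $\mathcal D$ consist of the graphs $P(1^{\tau L},E)$, where $E$ is a perfect matching on the positions of track 3 that matches the first half of each group with its second half. These graphs have degree at most 3. The edges between groups are bridges, and deleting the $h$ links of a group leaves a path. Hence the treewidth is at most $h+1$.

Each group represents a permutation $\pi$ of $\{1,\dots,h\}$. Its Lehmer code consists of the numbers

$$|\{j>i\mid\pi(j)<\pi(i)\}|\qquad(1\le i\le h),$$

which range independently over the sets $\{0,\dots,h-i\}$. Let $y$ list, for all groups, the first $h/2$ of these numbers modulo $h/2$. This is a surjection onto $\{0,1\}^\ell$.

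*The machine.* Consider a nondeterministic one-head machine confined to tracks $3,\dots,\tau$. It can branch, check a scanned bit, check whether its head is at an end, flip a scanned bit, and move. A failed check ends the computation branch. For $h>1$ it also has a *link check*, which succeeds if track 6 has exactly two 0s and their cells are matched by $E$.

The machine guesses $K$ on track 4 and $h$ on track 5. It verifies that the graph belongs to $\mathcal D$ and evaluates $U(K,y)$, recomputing each bit of $y$ when needed. To find the partner of a cell, it guesses a cell and performs a link check. Exactly one guess survives, since $E$ is a perfect matching. The computation takes $O(L)$ space, which a constant number of tracks provides.

Up to this point track 3 is unchanged. If $U(K,y)$ holds, the machine fills track 3 with 0s and tracks $6,\dots,\tau$ with 1s, returns to the first cell, and enters its final state.

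*Simulation.* In a *configuration*, track 1 has a single 0, marking the scanned cell, and track 2 has no 0. Each state has its own predicate, and branching is expressed by several rules with the same head predicate. The other instructions are expressed as follows.

- An ordinary check is (R1), applied to a predicate $[R]$ and the predicate of the next state.
- A flip is a chain from configurations whose scanned bit on a given track is $b$ to those where it is $1-b$. The numbers of 0s on tracks 1 and 2 do not change, so the changed position is not on these tracks. Hence the head stays in place and the intended bit changes.
- A move from cell $i$ to $i'=i\pm1$ is a chain in which the sets of 0s on tracks 1 and 2 pass through
$$(\{i\},\emptyset),\quad(\{i\},\{i'\}),\quad(\emptyset,\{i'\}),\quad(\{i'\},\{i'\}),\quad(\{i'\},\emptyset).$$
Each pattern, with $i$ arbitrary, is a regular set. Each step changes the number of 0s on one of the two tracks, so all other tracks are unchanged. This forces the indicated positions.
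- A link check is (R1), applied to the predicate of the next state and the predicate obtained by (R5) from $[\text{track 3 equals track 6}]$. Track 3 contains only 1s at that time. The latter predicate therefore holds exactly when the two ends of some link occupy the cells marked on track 6.

The start predicate is the intersection of a *guard* with a chain that places the head on the first cell and enters the initial state.

For $h=1$, the guard generates the paths, without links, whose tracks other than track 3 contain only 1s. For $h>1$, begin with the paths having 0s on track 3 and 1s elsewhere, close this set under (R5), and intersect it with $[1^+]$. The result is exactly the set of all-1 tapes with a perfect matching on track 3.

Finally, let $u_K$ be the final configuration determined by $L$, $h$ and $K$. The predicate of the final state is $[\{u_K\}]$. By induction on proof trees and on computations, a graph is generated if and only if it satisfies the guard and some computation ends in the final state with configuration $u_K$. This last requirement fixes the tape length and the guesses of $h$ and $K$. The language is therefore exactly $\mathcal D_K$.

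There is one machine for $h=1$ and one for $h>1$. Apart from this choice, only the fact for $P(u_K)$ depends on $L$, $h$ or $K$, and that path has $\tau L+1$ vertices. This proves the lemma under (a).

*Removing the labels.* For a term graph $g$ over $\{\#,0,1\}$, define an unlabeled term graph $\widehat g$ as follows. Attach to every vertex a new neighbor, its *tag*. Attach one, two or three leaves to the tag, according as the label is $\#$, 0 or 1.

Suppose that $H$ has the form $P(u,E)$. The leaves of $\widehat H$ are exactly those attached to tags, and each tag has exactly one neighbor that is not a leaf. Hence $\widehat H$ determines $H$. For $G\in\mathcal D$, the graph $\widehat G$ has degree at most 4, the same treewidth as $G$, and at most five times as many vertices. It is a tree if $G$ is a tree.

Every rule $\rho$ above that is not a fact can be written as $p(g)\leftarrow p_1(g'),p_2(g')$, possibly with $p_1=p_2$. Replace it by the following rules:

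$$\begin{aligned}
f_\rho(\widehat g,\widehat{g'})&\leftarrow,\\
\widehat p(x_1,x_2)&\leftarrow a_\rho(x_1,x_2,x_1),\\
a_\rho(x_1,x_2,x_3^+)&\leftarrow a_\rho(x_1,x_2,x_3),\\
a_\rho(x_1,x_2,z^+)&\leftarrow a_\rho(x_1,x_2,z),\\
a_\rho(x_1,x_2,x_3)&\leftarrow f_\rho(x_2,x_3),\ b_\rho(x_1,x_3),\\
b_\rho(x_1,x_3)&\leftarrow\widehat p_1(x_1,x_3),\ \widehat p_2(x_1,x_3).
\end{aligned}$$

Here $x_1,x_2,x_3$ are star term graphs of rank 1, and $z$ is one of rank 2. The term graph $x_3^+$ has an additional leaf adjacent to its port, and $z^+$ has an edge between its ports.

Replace each fact $p(H)\leftarrow$ by $\widehat p(x_1,\widehat H)\leftarrow$. For the old start symbol $p$, add $p_0(x_1)\leftarrow\widehat p(x_1,x_1)$, with $p_0$ the new start symbol. All these rules are variable-hereditary with $(s,t,r,w,d)=(3,2,3,2,4)$.

*Claim 1.* Let $H'$ have the form $P(u,E)$. Then $f_\rho(Y,\widehat{H'})$ is provable if and only if $Y=\widehat{g\theta}$ for some $\theta$ with $g'\theta=H'$.

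*Proof of Claim 1.* Given $\theta$, substitute for the variable the graph $\widehat{H'}$ with the tags of the ports and their leaves removed.

Conversely, suppose that an instance of $\widehat{g'}$ is $\widehat{H'}$. A tag in $\widehat{g'}$ and its leaves are not ports, so they keep their neighborhoods. This tag is therefore a tag of $\widehat{H'}$, and its unique non-leaf neighbor must be the port. Hence each port is a vertex of $H'$ with the label prescribed by $g'$, and the substituted graph is the one described above. Let $\theta$ assign $H'$ with these ports. (*End of Proof of Claim* 1)

By Claim 1 and induction on proof trees, if $\widehat p(X,Y)$ is provable, then $Y=\widehat H$ for a graph $H$ generated by $p$. Thus $p_0$ generates only graphs $\widehat G$ with $G\in\mathcal D_K$.

For the converse, let $G=P(u,E)\in\mathcal D_K$, and take the proof tree of an accepting computation. The machine never raises a bit of track 3, and all other tracks initially contain only 1s. Every graph $H$ in the tree is therefore of one of two kinds:

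- $P(u',E')$ with $u'\le u$ bitwise and $E'\subseteq E$, or
- the path of a non-empty suffix of such a string $u'$.

Since $\#$ has the smallest tag and 1 has the largest, $\widehat H$ is a connected subgraph of $\widehat G$. It can be obtained from $\widehat G$ by deleting edges and then leaves, which the two recursive rules for $a_\rho$ permit. By induction from the leaves of the proof tree, each atom $p(H)$ yields a provable atom $\widehat p(\widehat G,\widehat H)$. Hence $p_0$ generates $\widehat G$.

Taking $\{\widehat G\mid G\in\mathcal D\}$ in place of $\mathcal D$ proves the lemma under (b). □

**Remark 1:** The proof of [14, Lemma 3] considers only subgraphs with at most $w$ boundary vertices in the input graph. Under the definitions of [14], however, successive rule applications may use different ports, so changes to the graph can accumulate. The construction above relies on this.

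In particular, take $h=1$, let $U$ test membership of $y$ in a PSPACE-complete language decidable in linear space, and accept every final configuration. For sufficiently large $m$, this gives a fixed PSPACE-hard language in $\mathcal C_1$. Unless $\mathrm P=\mathrm{PSPACE}$, the polynomial-time membership test of [14, Lemma 5], on which the PAC algorithm there depends, thus needs an additional restriction. We use the definitions of [14] but none of its theorems.

### 3.2 VC Dimension of Variable-Hereditary FGS of Bounded Degree

We apply Lemma 3 to two relations.

- $U_1(K,y)$ holds if $y$ has exactly one 1, and $K$ has a 1 at the same position.
- For $U_2$, the key $K$ encodes, with padding, integers $\lambda,D,e$, a prime $q<2^\lambda$, and a point $(\zeta,v)\in\mathbb F_q\times\mathbb F_q^D$. The first $D+e$ blocks of $\lambda$ bits of $y$ are read modulo $q$ as a vector $a\in\mathbb F_q^D$ and a polynomial $f$ of degree less than $e$. Then $U_2(K,y)$ holds if $f(\zeta)=a\cdot v$. Malformed inputs are rejected.

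Both relations are decidable in space $O(|K|)$, the second by Horner's rule. Put $m_0=\max\{m_{U_1},m_{U_2}\}$ and $c=\max\{1,c_{U_1},c_{U_2}\}$. From now on, $L$ is the power of two with $n/(2c)<L\le n/c$.

**Theorem 1:** Suppose that (a) or (b) holds and $m\ge m_0$. For every $k\in\{1,2,\dots\}\cup\{*\}$, the VC dimension of $\mathcal C_k$ on graphs with at most $n$ vertices is $\Theta(n)$.

**Proof.** By Lemma 3 for $U_1$ and $h=1$, the class $\mathcal C_1(n)$ contains all subsets of some set of $L$ trees with at most $n$ vertices. This gives the lower bound.

Suppose that $j$ graphs with at most $n$ vertices are shattered. Each belongs to a language in the class, so each has degree at most $\Delta$. By Lemma 1, the restriction of a language to these graphs is determined by at most $m$ rules from a fixed set of at most $j2^{\beta n}$ rules. Hence $2^j\le(j2^{\beta n}+1)^m$, which implies $j=O(n)$. □

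**Lemma 4:** $Q_k(n,M)\ge L$ for all $k$ and $M$.

**Proof.** Use the $L$ trees above. The teacher answers each query by deciding the membership of at most one new tree. For an equivalence query, the teacher returns an undecided tree and assigns it the value opposite to that of the hypothesis. This is possible for the first $L$ queries, and the answers agree with some subset of the trees. □

### 3.3 Lower Bound on the Number of Queries

**Lemma 5:** $\log Q_k(n,M)=\Omega(\min\{n,N/M\}+\log n)$.

**Proof.** If $\kappa\le32$, put $h=1$. Otherwise let $h$ be the largest power of two not exceeding $\min\{\kappa-1,L/2\}$. Apply Lemma 3 to $U_2$. Every $\mathcal D_K$ belongs to $\mathcal C_k(n)$, and

$$L\le\ell\le L^2,\qquad \ell=\Theta(N).$$

Choose an integer constant $\gamma\ge\max\{1,2c\beta\}$, and put

$$B=2^{\gamma L},\qquad e=256\gamma M,\qquad \lambda=\min\{L/16,\ \lfloor\ell/(2e)\rfloor\}.$$

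Then $\lambda+1=\Omega(\min\{n,N/M\})$. By Lemma 4, it suffices to show that $Q_k(n,M)\ge2^{\lambda/2}$ whenever $\lambda>8\log L$. We assume this inequality. In particular $M\le e\le L^2$, so Lemma 1 shows that at most $B$ rules embed in any graph of $\mathcal D$.

By Bertrand's postulate, there is a prime $q$ with $2^{\lambda-1}<q<2^\lambda$. Put $D=\lfloor L/(8\lambda)\rfloor$. Then $D\ge2$ and $L/16\le D\lambda\le L/8$. A key requires $(D+2)\lambda+O(\log L)\le L$ bits, and a pair $(a,f)$ requires $(D+e)\lambda\le\ell$ bits. Moreover,

$$q>M,\qquad q^D\le B,\qquad q^{De}\ge2^{D\lambda e/2}\ge2^{Le/32}=B^{8M}.\tag{1}$$

Let $\mathcal P$ be the set of polynomials over $\mathbb F_q$ of degree less than $e$, and put $\mathcal Y=\mathbb F_q^D\times\mathcal P$. Every graph in $\mathcal D$ encodes a pair in $\mathcal Y$, and every pair occurs. Fix one graph $G(a,f)$ for each pair $(a,f)$.

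A *curve* is a tuple $\Phi=(\Phi_1,\dots,\Phi_D)\in\mathcal P^D$. Write $a\cdot\Phi=\sum_i a_i\Phi_i$, and define

$$F_\Phi=\{G\in\mathcal D\mid G\text{ encodes a pair }(a,f)\text{ with }f=a\cdot\Phi\}.$$

We look for a curve such that no $M$-hypothesis agrees with $F_\Phi$ on $\mathcal D$.

Call a rule *common* if it embeds in $G(a,f)$ for at least $|\mathcal Y|/B^5$ pairs $(a,f)$, and *rare* otherwise. There are at most $B|\mathcal Y|$ incidences between rules and pairs. Hence at most $B^6$ rules are common.

Call $\Phi$ *scattered* if, whenever $a$ and $a'$ are linearly independent, no rare rule embeds in both $G(a,a\cdot\Phi)$ and $G(a',a'\cdot\Phi)$.

*Claim 2.* At least half of all curves are scattered.

*Proof of Claim 2.* Choose $\Phi$ uniformly, and fix linearly independent vectors $a,a'$. The polynomials $a\cdot\Phi$ and $a'\cdot\Phi$ are independent and uniform in $\mathcal P$. Condition on the first. At most $B$ rules embed in $G(a,a\cdot\Phi)$. Each rare one embeds in $G(a',f')$ for fewer than

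$$q^{D+e}/B^5\le q^e/B^4$$

polynomials $f'$. The two graphs therefore share a rare rule with probability at most $B^{-3}$. There are at most $q^{2D}\le B^2$ choices of $(a,a')$, so $\Phi$ fails to be scattered with probability at most $1/B$. (*End of Proof of Claim* 2)

*Claim 3.* There is a curve $\Phi$ such that no $M$-hypothesis agrees with $F_\Phi$ on $\mathcal D$.

*Proof of Claim 3.* Suppose that $\Phi$ is scattered and $(\Gamma,p)$ agrees with $F_\Phi$ on $\mathcal D$. Let $\Gamma'$ consist of the common rules of $\Gamma$. We show that $\Gamma'$ determines $\Phi$. Put

$$S=\{(a,f)\in\mathcal Y\mid G(a,f)\in GL(\Gamma',p)\}.$$

Since $\Gamma'\subseteq\Gamma$, every $(a,f)\in S$ satisfies $f=a\cdot\Phi$. By Lemma 1(i), the pair $(a,a\cdot\Phi)$ belongs to $S$ unless a rare rule of $\Gamma$ embeds in $G(a,a\cdot\Phi)$.

Since $\Phi$ is scattered, the vectors $a$ affected by one rare rule lie in a single one-dimensional subspace. Thus all missing vectors lie in at most $M$ such subspaces. For any hyperplane through the origin, the number of one-dimensional subspaces not contained in it is $q^{D-1}\ge q>M$. Consequently the vectors $a$ occurring in $S$ span $\mathbb F_q^D$. The equations $f=a\cdot\Phi$ for $(a,f)\in S$ then determine $\Phi$.

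There are at most $(B^6+1)^M\le B^{7M}$ possibilities for $\Gamma'$. By (1) and Claim 2, there are at least $B^{8M}/2>B^{7M}$ scattered curves. One of them has the required property. (*End of Proof of Claim* 3)

Fix such a curve. For $\zeta\in\mathbb F_q$, let $T_\zeta\in\mathcal C_k(n)$ be the language $\mathcal D_K$ whose key contains the point $(\zeta,\Phi(\zeta))$.

A graph outside $\mathcal D$ belongs to neither $T_\zeta$ nor $F_\Phi$. A graph encoding $(a,f)$ belongs to $T_\zeta$ exactly when $f-a\cdot\Phi$ vanishes at $\zeta$. It belongs to $F_\Phi$ exactly when this polynomial is zero. Hence each graph distinguishes $T_\zeta$ from $F_\Phi$ for at most $e-1$ values of $\zeta$.

The teacher answers membership queries according to $F_\Phi$. To an equivalence query, the teacher returns a graph of $\mathcal D$ on which the hypothesis and $F_\Phi$ differ. Such a graph exists by Claim 3 and has at most $n$ vertices. Each answer is valid for all but at most $e-1$ values of $\zeta$. After $\lfloor q/e\rfloor$ queries, some target $T_\zeta$ is still consistent with every answer. Therefore

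$$Q_k(n,M)>q/e\ge2^{\lambda-1}/L^2\ge2^{\lambda/2}.\qquad\square$$

### 3.4 Upper Bounds on the Number of Queries

The hypotheses in this section are all variable-hereditary, and their languages obey the treewidth and degree bounds of the target class.

**Lemma 6:** $Q_k(n,m)=2^{O(n)}$.

**Proof.** The learner maintains a set $S$ of positive examples, initially empty. In each round it submits every variable-hereditary $m$-hypothesis whose language belongs to $\mathcal C_k$ and each of whose rules embeds in some member of $S$. This includes the empty FGS. At the end of the round it adds all positive counterexamples to $S$. It stops on "yes" or on a counterexample with more than $n$ vertices.

Let $\Gamma$ define the target, and let $\Gamma_S$ consist of its rules that embed in some member of $S$. The language of $\Gamma_S$ is contained in the target, so $\Gamma_S$ is among the hypotheses of the round. Any counterexample to it is positive. By Lemma 1(i), some rule of $\Gamma\setminus\Gamma_S$ embeds in that counterexample. Hence $\Gamma_S$ grows in every completed round, and there are at most $m+1$ rounds.

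By Lemma 1(ii), a round has at most $(|S|2^{\beta n}+1)^m$ queries. Since $m$ is constant, induction on the rounds bounds both $|S|$ and the number of queries by $2^{O(n)}$. □

To use additional rules efficiently, we need a monotone circuit of linear size that recognizes an overwhelming majority. Layered constructions of this kind are known [9], [12]. We include a proof of the form we need.

**Lemma 7:** For every power of two $J\ge2^{10}$, there is a circuit with $J$ inputs and $O(J)$ binary AND and OR gates that outputs $b\in\{0,1\}$ whenever fewer than $J/2^{10}$ inputs differ from $b$.

**Proof.** For $J=2^{10}$, output the first input. Otherwise put $j=J/2^{11}$. Form $J/2$ new wires, each the majority of seven independently and uniformly chosen inputs.

Fix a set of $2j$ inputs and a set of $j$ new wires. The probability that every wire in the second set makes at least four of its choices in the first is at most $(35\cdot2^{-40})^j$. The number of pairs of sets is

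$$\binom{J}{2j}\binom{J/2}{j}\le(3\cdot2^{10})^{3j}.$$

The product of these bounds is $(945/1024)^j<1$. Thus, for some choice of the wires, fewer than $2j$ wrong inputs always produce fewer than $j$ wrong wires. Apply the circuit for $J/2$ inputs to these wires. The layer sizes form a geometric series, so the total size is $O(J)$. □

**Lemma 8:** $\log Q_k(n,M)=O(N/M+\log n)$.

**Proof.** Take $J$ FGSs for languages in $\mathcal C_k$, with disjoint predicate symbols, and apply the circuit of Lemma 7 to their languages. An AND gate is expressed by the rules

$$p(x[a])\leftarrow p_1(x[a]),\ p_2(x[a])\qquad(a\in\Sigma),$$

and an OR gate by two copying rules for each $a\in\Sigma$. The resulting FGS is variable-hereditary and has at most $c'J$ rules for a constant $c'$. Its language is contained in the union of the $J$ languages.

If $M<2^{10}c'$, then $N/M=\Omega(n)$ and Lemma 6 applies. Otherwise let $J$ be the largest power of two with $c'J\le M$, and define $\varepsilon$ by

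$$\log(1/\varepsilon)=2^{10}\left(2+\frac{\log|\mathcal X|}{J}\right).$$

The learner maintains the set $V\subseteq\mathcal C_k(n)$ of languages consistent with all answers. Suppose that some graph of $\mathcal X$ is accepted by at least $\varepsilon|V|$ of them and rejected by at least $\varepsilon|V|$ of them. Then the learner makes a membership query on that graph.

Otherwise, each graph of $\mathcal X$ has a majority value from which fewer than $\varepsilon|V|$ languages differ. Choose $J$ members of $V$ independently and uniformly. For a fixed graph, the probability that at least $J/2^{10}$ of them differ from the majority is at most

$$2^J\varepsilon^{J/2^{10}}=2^{-J}/|\mathcal X|.$$

For some choice, the circuit therefore gives the majority value on every graph of $\mathcal X$. The learner submits the corresponding FGS. A counterexample belongs to the target or to the language of this FGS. If it has at most $n$ vertices, it thus lies in $\mathcal X$, and it eliminates the majority of $V$.

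In both cases, a query that does not end the process multiplies $|V|$ by at most $1-\varepsilon$. Since the target remains in $V$,

$$Q_k(n,M)\le\varepsilon^{-1}\ln|\mathcal C_k(n)|+1.$$

The claim follows from Lemma 2 and $J=\Theta(M)$. □

### 3.5 Main Theorem

**Theorem 2:** Let $m,s,t,r,w,d,\Delta$ be constants satisfying (a) or (b), with $m\ge m_0$. For all sufficiently large $n$, all $k\in\{1,2,\dots\}\cup\{*\}$ and all $M\ge m$,

$$\log Q_k(n,M)=\Theta\left(\min\left\{n,\ \frac{n\log(\kappa+1)}{M}\right\}+\log n\right),$$

where $\kappa=\min\{k,n\}$, and $\kappa=n$ for $k=*$. The lower bound holds for arbitrary hereditary hypotheses with bounds $(M,s,t,r,w,d)$. The upper bound is attained with variable-hereditary hypotheses whose languages lie in $\mathcal{VH}\text{-}\mathcal{FGSL}_{k,\Delta}(M,s,t,r,w,d)$.

**Proof.** The lower bound is Lemma 5. The upper bound combines Lemmas 6 and 8, since $Q_k(n,M)\le Q_k(n,m)$. □

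**Corollary 1:** Under the assumptions of Theorem 2, the following statements hold.

1. For constant $M$, we have $Q_k(n,M)=2^{\Theta(n)}$. In particular, $\mathcal{VH}\text{-}\mathcal{FGSL}_{k,\Delta}(m,s,t,r,w,d)$ is not polynomial-time MAT learnable with hereditary FGSs of any constant bounds as hypotheses. Under (b), this holds even for $k=1$ and $|\Sigma|=1$.
2. $Q_k(n,M)=n^{O(1)}$ if and only if $M=\Omega(n\log(\kappa+1)/\log n)$. The threshold has order $n/\log n$ for constant $k$, and order $n$ for $k=*$.
3. For $k=*$, the number of queries remains $2^{\Theta(n)}$ for every $M=O(\log n)$.

**Proof.** Substitute the stated values into Theorem 2. In statement 1, the hypotheses may have larger constant bounds than the targets. Indeed, the targets of Lemma 3 use only the least values in (a) or (b), and enlarging the bounds on hypotheses changes only $\beta$ and $\gamma$ in the proof of Lemma 5. □

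## 4. Conclusion

For sufficiently large constant parameters, we determined the query complexity of $\mathcal{VH}\text{-}\mathcal{FGSL}_{k,\Delta}(m,s,t,r,w,d)$ up to a constant factor in the exponent, for every treewidth bound and every number of rules allowed in the hypotheses. The class has linear VC dimension, yet learning it with hypotheses from the same class takes exponentially many queries. The number of rules needed to bring the query count down to a polynomial grows with the logarithm of the treewidth.

We did not optimize $m_0$, and parameter values outside (a) and (b) remain to be classified. Our lower bound uses the freedom of an FGS to choose new ports at each rule application. It does not cover the fixed-interface systems of [15], where the ports are retained as part of each argument.
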